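\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{A short proof of the characterization of geometric rules for water rights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero showed that, on a linear river, the feasible and non-wasteful rules satisfying partial-implementation invariance, upstream invariance and scale invariance are the multi-parameter geometric rules. We give a short, self-contained proof. The rules follow from the axioms by three equalities, one per axiom, and the axioms follow from the rules by inspecting the equations that define them. The argument also yields the other three theorems of those authors, and shows that upstream invariance is redundant in their characterization of the single-parameter geometric rules.
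\end{abstract}

\newpage

\section{Introduction}

Countries that share a river often disagree about who is entitled to its water. Those upstream invoke sovereignty over what flows into their territory, and those downstream invoke a right to the natural flow \citep[e.g.,][]{KD95}. \citet{MM26a} propose to settle such disputes with \emph{geometric} rules. Each country keeps a fixed fraction of the water at its disposal and lets the rest run to its neighbor, and the last country keeps whatever arrives.

Their main theorem concerns a fixed, finite set of agents on a linear river, and rules that are feasible and non-wasteful. It singles out the geometric rules, with agent-specific fractions, by three axioms. \emph{Partial-implementation invariance} says that serving the agents above a given location, and handing their leftover water to the agent at that location, does not alter the remaining awards. \emph{Upstream invariance} says that an award does not depend on inflows further down. \emph{Scale invariance} says that units of measurement are irrelevant.

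This note gives a simpler proof of that theorem. Take a rule satisfying the axioms, and let $w$ be the water that \emph{this very rule} leaves at the disposal of agent $i$. The first axiom removes the inflows above $i$. The second removes the inflows below $i$. The third factors out $w$. Hence agent $i$ receives $w$ times a constant, which is the definition of a geometric rule. We never need to compute $w$, so we need no information about the awards of the other agents. The opposite implication is nearly as brief, because the defining equations of a geometric rule have a unique solution and are preserved by the operations that appear in the axioms.

The original proof uses an induction over profiles for one implication, and a second induction and a product formula for the other. The closest later argument, by \citet{AMRS26} for infinite streams of income, makes the same three substitutions that we do, but inside an induction that relies on a closed formula for the leftover. Our proof dispenses with these inductions and formulas.

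The remaining theorems of \citet{MM26a} follow in a few lines each, and one becomes stronger. Partial-implementation invariance, scale invariance and their axiom of \emph{equal sources} suffice to characterize the geometric rules with a common fraction, without upstream invariance.

Section 2 sets out the model, and Section 3 states the results. Section 4 applies the argument to infinite streams. Section 5 compares it with earlier work. The proofs are in the Appendix.

\section{The model}

The model, rules and axioms are those of \citet{MM26a}. The \textbf{agents} $N=\{1,\dots,n\}$, with $n\ge3$, are numbered in the direction of the current. A \textbf{profile of inflows} is a vector $e\in\mathcal D=\mathbb R^n_+$. We write $u^i$ for the profile with a unit inflow at $i$ and no other inflow. An \textbf{allocation} for $e$ is a vector $x\in\mathbb R^n_+$ that is \emph{feasible} ($\sum_{k\le i}x_k\le\sum_{k\le i}e_k$ for each $i<n$) and \emph{non-wasteful} ($\sum_{k\le n}x_k=\sum_{k\le n}e_k$). A \textbf{rule} $R$ selects an allocation $R(e)$ for each $e\in\mathcal D$.

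Given $e\in\mathcal D$ and $x\in\mathbb R^n$, the \textbf{disposable inflow} of agent $i$ is
\begin{equation}\label{w}
w_i(e,x)=\sum_{k\le i}e_k-\sum_{k<i}x_k .
\end{equation}
Thus $x$ is an allocation for $e$ exactly when $0\le x_i\le w_i(e,x)$ for each $i\in N$ and $x_n=w_n(e,x)$.

\subsection{Rules}

\textbf{Multi-parameter geometric rule}, $R^\alpha$. For $\alpha\in[0,1]^{n-1}\times\{1\}$ and $e\in\mathcal D$, the vector $R^\alpha(e)$ is the solution $x$ of
\begin{equation}\label{geo}
x_i=\alpha_i\,w_i(e,x)\qquad\text{for each } i\in N.
\end{equation}

This is the recursive definition of \citet{MM26a}. The $i$th equation gives $x_i$ in terms of $x_1,\dots,x_{i-1}$, so there is exactly one solution. It is an allocation because $\alpha_n=1$ and the disposable inflows $w_1=e_1$ and $w_{i+1}=e_{i+1}+(1-\alpha_i)w_i$ are non-negative.

\begin{example}
With four agents, the computation might run as follows.
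\begin{center}
\begin{tabular}{ccccc}
\toprule
Agent & $e_i$ & $\alpha_i$ & $w_i$ & $R^\alpha_i(e)$\\
\midrule
1 & 8 & $1/2$ & 8 & 4\\
2 & 2 & $1/3$ & 6 & 2\\
3 & 1 & $3/5$ & 5 & 3\\
4 & 3 & $1$ & 5 & 5\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\textbf{Single-parameter geometric rule}, $R^\gamma$. For $\gamma\in[0,1]$, this is $R^\alpha$ with $\alpha=(\gamma,\dots,\gamma,1)$. The values $\gamma=1$ and $\gamma=0$ give the \emph{no-transfer} rule and the \emph{full-transfer} rule, respectively.

\medskip
\textbf{Serial rule}, $R^S$. For $e\in\mathcal D$ and $i\in N$,
$$R^S_i(e)=\sum_{j\le i}\frac{e_j}{n-j+1}.$$

\subsection{Axioms}

The main theorem involves three axioms.

\medskip
\textbf{Scale invariance}. $R(\rho e)=\rho R(e)$ whenever $e\in\mathcal D$ and $\rho\ge0$.

\medskip
\textbf{Upstream invariance}. If $e,e'\in\mathcal D$ differ only in coordinate $i$, then $R_k(e)=R_k(e')$ for each $k<i$.

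\medskip
\textbf{Partial-implementation invariance}. If $e\in\mathcal D$, $i\in N$ and $w=w_i(e,R(e))$, then
$$R_j(e)=R_j(0,\dots,0,w,e_{i+1},\dots,e_n)\qquad\text{for each } j\ge i.$$

We call the profile on the right the \emph{residual profile at $i$}. It belongs to $\mathcal D$, since $w\ge R_i(e)\ge0$.

Two further axioms select subfamilies. The \emph{source} $s(e)$ of a profile $e$ is the first agent $i<n$ with $e_i>0$, if there is one.

\medskip
\textbf{Equal sources}. If $e,e'\in\mathcal D$ have sources and $e_{s(e)}=e'_{s(e')}$, then $R_{s(e)}(e)=R_{s(e')}(e')$.

\medskip
\textbf{Neutrality}. If $t>0$ and $i<n$, then $R_i(tu^i)=\frac1{n-i}\sum_{k>i}R_k(tu^i)$.

\section{The results}

The theorems are numbered as in \citet{MM26a}. The statements are theirs, except that Theorem 2 has one hypothesis fewer.

\subsection{The main characterizations}

We begin with the main theorem.

\begin{theorem}\label{t1}
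The rules satisfying partial-implementation invariance, upstream invariance and scale invariance are exactly the multi-parameter geometric rules.
\end{theorem}

In our proof, upstream invariance serves only to discard the inflows below the source of a residual profile. Equal sources does that job too, which gives the next result.

\begin{theorem}\label{t2}
The rules satisfying partial-implementation invariance, scale invariance and equal sources are exactly the single-parameter geometric rules.
\end{theorem}

By Theorem \ref{t1}, these rules also satisfy upstream invariance, so the original four-axiom characterization follows.\footnote{Upstream invariance cannot be dropped from Theorem \ref{t1}. The rule that agrees with the no-transfer rule when $e_n>0$, and with the full-transfer rule when $e_n=0$, violates it and satisfies the other two axioms.} Similarly, neutrality can do the job of scale invariance.

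\begin{theorem}\label{t3}
The serial rule is the one and only rule satisfying partial-implementation invariance, upstream invariance and neutrality.
\end{theorem}

\subsection{Downstream impartiality}

The last characterization adds an axiom on how extra water is shared.

\medskip
\textbf{Downstream impartiality}. If $e\in\mathcal D$, $t>0$, and $k,l>i$ satisfy $e_k=e_l$, then
$$R_k(e+tu^i)-R_k(e)=R_l(e+tu^i)-R_l(e).$$

The \textbf{$\beta$-family} consists of the rules $R^\alpha$ such that, for each $i<n$,
\begin{equation}\label{beta}
\alpha_i=1\qquad\text{or}\qquad \alpha_j=\frac1{n-j+1}\ \text{ for each } j>i.
\end{equation}
That is, all agents below the first one who passes on a positive fraction use the fractions of the serial rule.\footnote{These are the rules listed in Table 1 of \citet{MM26a}, including the no-transfer rule in its last row.}

\begin{theorem}\label{t4}
The rules satisfying partial-implementation invariance, upstream invariance, scale invariance and downstream impartiality are exactly the members of the $\beta$-family.
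\end{theorem}

\section{Application. Infinite streams.}

Since our argument treats each agent separately, it does not need a first agent. Consider the model of \citet{AMRS26}. Agents are indexed by $\mathbb Z$, profiles are non-negative summable sequences, and a rule is any map $R$ from profiles to profiles. Feasibility is now an axiom, requiring $\sum_kR_k(e)\le\sum_ke_k$. Disposable inflows are given by \eqref{w}, and scale invariance is unchanged. \emph{Consistency} is partial-implementation invariance, imposed whenever the residual profile is non-negative. \emph{Independence of future income streams} requires $R_i(e)$ to depend only on $(e_k)_{k\le i}$.

\begin{proposition}\label{p1}
In this model, if $R$ satisfies feasibility, scale invariance, consistency and independence of future income streams, then there is $\alpha\in[0,1]^{\mathbb Z}$ such that, for each profile $e$ and each $i\in\mathbb Z$,
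$$R_i(e)=\alpha_i\sum_{j\le i}e_j\prod_{k=j}^{i-1}(1-\alpha_k).$$
\end{proposition}

\citet[Theorem 1]{AMRS26} reach this conclusion with $\ell^1$-continuity and upstream invariance in place of the last axiom. Their Proposition 3 shows that those two requirements imply it. They then use continuity again, to pass from profiles that vanish far enough in the past to arbitrary ones. Proposition \ref{p1} makes this second use unnecessary.

\section{Discussion}

The axiomatic study of river sharing goes back to \citet{AS02}. The model without utility functions used here is due to \citet{MM25}, who also introduced the serial rule for it, a relative of the cost-sharing rule of \citet{MS92}. Geometric rules were characterized for hierarchies by \citet{HMTO17}, and for pollution permits by \citet{MM26b}, in both cases with a consistency axiom that varies the population. Partial-implementation invariance originates in the work of \citet{DTT24} on claims problems.

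Two earlier arguments are close to ours. The first is the original proof of \citet{MM26a}, from which we take the choice of parameters $\alpha_i=R_i(u^i)$. Their Lemma 1 matches the rule with a possibly non-linear recursive rule, by an induction that fills in the inflows from the mouth of the river upwards. Scale invariance then makes the recursion linear. For the opposite implication, they check partial-implementation invariance by another induction, and the other two axioms through the product formula for $R^\alpha$.

The second is the proof of Theorem 1 in \citet{AMRS26}. The idea of reducing an agent's award to a profile with a single inflow, by consistency and independence, and then rescaling, appears in its induction step. There, the induction hypothesis identifies all earlier awards with those of the candidate geometric rule, and a separate lemma expresses the leftover as a sum of products. Consistency of the geometric rules is verified by computing with those sums.

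What we add is the observation that neither implication requires knowing the leftover. The axioms and the system \eqref{geo} are both written in terms of the rule's own disposable inflows, so one can pass directly between them. The only recursion left in the proof of Theorem \ref{t1} is the one that defines the rules.

\section{Appendix. Proofs of the results}

\subsection*{Proof of Theorem \ref{t1}}

\begin{proof}
Let $R$ satisfy the three axioms, and set $\alpha_i=R_i(u^i)$. Since $R(u^i)$ is an allocation for $u^i$, we have $\alpha_i\in[0,1]$ and $\alpha_n=1$. Fix $e\in\mathcal D$ and $i\in N$, and let $w=w_i(e,R(e))\ge0$. Then
\begin{equation}\label{chain}
R_i(e)=R_i(0,\dots,0,w,e_{i+1},\dots,e_n)=R_i(wu^i)=\alpha_iw,
\end{equation}
by \emph{partial-implementation invariance}, \emph{upstream invariance} (applied to each coordinate after $i$) and \emph{scale invariance}, in that order. So $R(e)$ solves \eqref{geo}, that is, $R=R^\alpha$.

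Conversely, let $x=R^\alpha(e)$, the unique solution of \eqref{geo}.
\begin{itemize}
\item[(a)] \emph{Scale invariance}. The vector $\rho x$ solves \eqref{geo} for $\rho e$.
\item[(b)] \emph{Upstream invariance}. The first $k$ equations determine $x_1,\dots,x_k$ and involve no inflows other than $e_1,\dots,e_k$.
\item[(c)] \emph{Partial-implementation invariance}. Let $e'$ be the residual profile at $i$, and let $x'=(0,\dots,0,x_i,\dots,x_n)$. For $j<i$, both $x'_j$ and $w_j(e',x')$ are zero. For $j\ge i$, passing from $(e,x)$ to $(e',x')$ lowers both sums defining $w_j$ in \eqref{w} by $\sum_{k<i}x_k$, so $w_j(e',x')=w_j(e,x)$. Hence $x'$ solves \eqref{geo} for $e'$, that is, $R^\alpha(e')=x'$.\qedhere
\end{itemize}
\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

\begin{proof}
Let $R$ satisfy the three axioms, and set $\gamma=R_1(u^1)\in[0,1]$. Fix $e\in\mathcal D$ and $i<n$, and let $w=w_i(e,R(e))$. If $w=0$, feasibility gives $R_i(e)=0=\gamma w$. If $w>0$, then $i$ is the source of the residual profile at $i$, and
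$$R_i(e)=R_i(0,\dots,0,w,e_{i+1},\dots,e_n)=R_1(wu^1)=\gamma w,$$
by \emph{partial-implementation invariance}, \emph{equal sources} and \emph{scale invariance}. Finally, non-wastefulness gives $R_n(e)=w_n(e,R(e))$. So $R=R^\gamma$.

Conversely, $R^\gamma$ satisfies the two invariance axioms by Theorem \ref{t1}. It satisfies equal sources because it awards $\gamma e_{s(e)}$ to the source of $e$.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

\begin{proof}
The serial rule is neutral, since at $tu^i$ it gives the same amount to agents $i,\dots,n$. Moreover,
$$w_i(e,R^S(e))=\sum_{j\le i}e_j\Big(1-\frac{i-j}{n-j+1}\Big)=(n-i+1)R^S_i(e).$$
So $R^S=R^\alpha$ with $\alpha_i=1/(n-i+1)$, and Theorem \ref{t1} gives the other two axioms.

Conversely, let $R$ satisfy the three axioms. At $tu^i$, agents before $i$ get nothing. For $t>0$ and $i<n$, \emph{neutrality} therefore reads $(n-i)R_i(tu^i)=t-R_i(tu^i)$, that is, $R_i(tu^i)=\alpha_it$. If $t=0$ or $i=n$, the same formula holds for every rule. This formula replaces scale invariance in the last equality of \eqref{chain}, so $R=R^\alpha=R^S$.
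\end{proof}

\subsection*{Proof of Theorem \ref{t4}}

\begin{proof}
By Theorem \ref{t1}, it suffices to find the rules $R^\alpha$ that satisfy downstream impartiality. As \eqref{geo} is linear, $R^\alpha(e+tu^i)-R^\alpha(e)=tR^\alpha(u^i)$. So the axiom holds exactly when, for each $i<n$, the vector $x=R^\alpha(u^i)$ has $x_{i+1}=\dots=x_n$. (For necessity, take $e=0$.) We show that this is equivalent to \eqref{beta}.

The awards $x_{i+1},\dots,x_n$ add up to $1-\alpha_i$. If $\alpha_i=1$, they are all zero. Suppose that $\alpha_i<1$. By \eqref{geo} and non-wastefulness,
$$x_j=\alpha_j(x_j+\dots+x_n)\qquad\text{for each } j>i.$$
If these awards are equal, they are positive, so $\alpha_j=1/(n-j+1)$ for each $j>i$. Conversely, with those values of $\alpha_j$, each $x_j$ with $i<j<n$ is the average of $x_{j+1},\dots,x_n$. Working back from $j=n-1$, they all equal $x_n$.
\end{proof}

\subsection*{Proof of Proposition \ref{p1}}

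\begin{proof}
Set $\alpha_i=R_i(u^i)$, which lies in $[0,1]$ by feasibility. Fix $e$ and write $w_i=w_i(e,R(e))$. Setting the inflows from $i$ onwards to zero leaves the awards before $i$ unchanged, by independence. Feasibility for that truncated profile gives $\sum_{k<i}R_k(e)\le\sum_{k<i}e_k$, so $w_i\ge0$.

Now \eqref{chain} applies, with consistency and independence justifying its first two equalities. It yields $R_i(e)=\alpha_iw_i$, and hence $w_{i+1}=e_{i+1}+(1-\alpha_i)w_i$. Thus, for $m<i$,
$$w_i=\sum_{j=m+1}^{i}e_j\prod_{k=j}^{i-1}(1-\alpha_k)+w_m\prod_{k=m}^{i-1}(1-\alpha_k).$$
The last term lies between $0$ and $\sum_{k\le m}e_k$, so it vanishes as $m\to-\infty$.
\end{proof}

\end{document}
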